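# Monotone Evolution of Halfspaces without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *monotone evolvability* in Valiant's model: whether mutation and selection can reach an accurate hypothesis, on every input distribution, without ever doing worse than the starting one. For halfspaces this was known only under a margin assumption. We settle the general case, and the answer depends on whether hypotheses may be randomized. With deterministic hypotheses, monotone evolution of halfspaces over $\{\pm1\}^n$ needs $2^{\Omega(n^{1/5})}$ resources, whatever the representation. With randomized hypotheses, a polynomial-time algorithm lowers the loss in every generation until the target accuracy is reached. Both results hold for a family of convex losses that includes the quadratic loss. For that loss, the positive result extends to every class learnable from statistical queries if the mutator's running time is not counted. The proofs rest on the link between the utility of a new feature and its correlation with the loss gradient.

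## 1. Introduction

Valiant (2009) modeled evolution as a restricted form of learning. A mutator proposes variants of the current hypothesis without seeing data, and selection keeps one of them on the basis of its loss. A convincing algorithm of this kind should work from any starting point and on any input distribution. It should also be *monotone*, so that it never gives up the fitness it started with. Existing results each make one of three concessions:

- *Fitness may fall.* Under quadratic loss, every class learnable from statistical queries (SQ) is evolvable (Feldman, 2009), but the simulation passes through worse hypotheses. Kanade et al. (2010) show how to keep such decreases small, without removing them.
- *The distribution is fixed.* Every SQ-learnable class is monotonically evolvable by a mutator tailored to the input distribution (Feldman, 2012).
- *The target has a margin.* Conjunctions (Feldman, 2012) and halfspaces with inverse-polynomial margin (Feldman, 2011) are monotonically evolvable on all distributions.

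This work leaves open whether every SQ-learnable class is monotonically evolvable on all distributions. Halfspaces are the basic test case. They are SQ-learnable (Blum et al., 1998; Dunagan & Vempala, 2008), yet their margin on the Boolean cube can be exponentially small.

We approach the question through the criterion that Koepke & Bilenko (2012) use to predict feature utility without re-training: a new feature can improve a predictor exactly when it correlates with the negative loss gradient. We treat each mutation as a new feature. For the lower bound, we build a distribution on which the gradient is uncorrelated with everything the mutator will propose (Theorem 4.5). For the upper bounds, we use a little output noise to make selection reward the search for features that do correlate with it (Theorems 5.2 and 5.3).

Section 2 reviews related work, and Section 3 defines the model and states the gradient criterion. Section 4 proves the lower bound and Section 5 gives the algorithms. Future work and conclusions follow in Sections 6 and 7.

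## 2. Related Work

Earlier negative results for evolvability come from two sources. A class that is hard for statistical queries (Kearns, 1998) is not evolvable (Valiant, 2009). Under 0–1 loss, selection reveals only correlations with the target, which excludes halfspaces and even conjunctions (Feldman, 2008; 2011). Neither argument applies to halfspaces under quadratic loss. We know of no earlier lower bound that rules out monotone evolution of an SQ-learnable class under this loss.

The closest positive result is that of Feldman (2011), whose resources are polynomial in the inverse margin. Like Michael (2012) and Feldman (2012), it adds small multiples of features to a real-valued hypothesis. These are gradient steps in function space, as in boosting (Mason et al., 1999; Friedman, 2001), and we use the same steps. Our addition is a way to evolve the features themselves monotonically.

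On the technical side, Theorem 4.1 is a variant of the low-discrepancy halfspaces of Goldmann et al. (1992) and Sherstov (2008). Daniely & Feldman (2019) use such hardness against non-adaptive learners. Theorem 4.2 is a cube analogue of the sampling theorem of Klartag & Regev (2011), and follows them in using hypercontractivity. The score in Section 5.2 regularizes the objective of Tyler (1987), whose minimizers give the transform of Forster (2002). Diakonikolas et al. (2021) use that transform to create margins. Section 5.3 uses the query decomposition of Bshouty & Feldman (2002) and answers queries by multiplicative weights, as in Hardt & Rothblum (2010) and Feldman (2017).

## 3. Monotone Evolution & Feature Utility

Let $X=\{\pm1\}^n$, with uniform distribution $U$. For a measure $\nu$ we write $\nu(\phi)=\sum_x\nu(x)\phi(x)$. A *deterministic hypothesis* is a function $r:X\to[-1,1]$. A *randomized hypothesis* draws $r(x)\in[-1,1]$ afresh at each evaluation. For a target $f:X\to\{\pm1\}$ and a distribution $D$, the loss is
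$$\mathcal L(r)=\mathbb E\,\ell\big(f(x)r(x)\big),\qquad x\sim D .$$

**Assumptions on the Loss.** The function $\ell:[-1,1]\to[0,1]$ is fixed and satisfies:

**L1.** Normalization: $\ell(1)=0$ and $\ell(-1)=1$.

**L2.** Smoothness: $\ell'$ is $B$-Lipschitz for an integer $B$, and $\ell'(1)=0$.

**L3.** Uniform convexity: for some $c>0$ and $\kappa\ge2$, and all $u,v$,
$$\ell(v)\ge\ell(u)+\ell'(u)(v-u)+c|v-u|^\kappa .$$

These conditions cover $((1-u)/2)^\kappa$ for every $\kappa\ge2$, where $\kappa=2$ is the quadratic loss. They imply that $\ell'<0$ on $[-1,1)$ and that $\ell_0:=\ell(0)$ lies in $(0,1/2)$.

**The Evolution Model.** We follow Feldman's (2009) formulation, stated in terms of loss. For given $n$ and accuracy $\varepsilon\in(0,1)$, an algorithm consists of a set $R$ of representations of hypotheses, a randomized *mutator* from $R$ to $R$, a pool size $p$, a tolerance $t$ and a number of generations $g$. Many representations may compute the same hypothesis, so they can store information.

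In each generation, a pool of $p$ independent mutants of the parent is drawn, and the losses of the mutants and the parent are estimated. A mutant is *beneficial* if its estimate is at least $t$ below the parent's, and *neutral* if the two differ by less than $t$. The pool is then put in uniformly random order. The first beneficial mutant survives. Failing that, the first neutral one survives, and failing that, the parent.

We require accurate selection: with probability at least $1-\varepsilon/2$, every estimate in the run is within $t/3$ of the true loss. Empirical means over $O(t^{-2}\log(gp/\varepsilon))$ examples suffice. The original definitions formally also allow samples too small for this, a regime that our lower bound does not address.

The algorithm *monotonically evolves* a class $\mathcal C$ if, for all $f\in\mathcal C$, all $D$ and all $r_0\in R$, with probability at least $1-\varepsilon$,
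$$\mathcal L(r_g)\le\varepsilon\quad\text{and}\quad\mathcal L(r_i)\le\mathcal L(r_0)\ \text{ for all } i\le g .$$
It does so *strictly* if, on the same event, the loss never rises and falls by at least $t/3$ whenever it exceeds $\varepsilon$. Our lower bound is for the weaker notion and our algorithms achieve the stronger one.

**Connection to Feature Utility.** The negative loss gradient at a deterministic hypothesis $h$ is
$$\Lambda_h(x,y)=-y\,\ell'(yh(x)).$$
We need the criterion of Koepke & Bilenko (2012, Theorem 4.2) in the following elementary quantitative form. Here $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Theorem 3.1:** *For $h,r,\phi:X\to[-1,1]$ and $\beta\in\mathbb R$, at every $(x,y)$,*
$$\ell(yr)-\ell(yh)\ \ge\ -\Lambda_h\cdot(r-h)+c|r-h|^\kappa,\tag{1}$$
$$\ell\big(y\operatorname{clip}(h+\beta\phi)\big)-\ell(yh)\ \le\ -\beta\Lambda_h\phi+B\beta^2/2,\tag{2}$$
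$$y\Lambda_h\ \ge\ \ell(yh)/2.\tag{3}$$

*Proof.* Inequality (1) is (L3). For (3), convexity gives $0=\ell(1)\ge\ell(u)+\ell'(u)(1-u)$, and $1-u\le2$.

For (2), put $u=yh$ and $e=y\beta\phi$. Extend $\ell$ by zero on $(1,\infty)$, which keeps $\ell'$ $B$-Lipschitz. If $u+e\ge-1$, then (2) follows from Taylor's bound. Otherwise apply that bound to $e'=-1-u\in(e,0]$, and note that $\ell'(u)e'\le\ell'(u)e$ and $e'^2\le e^2$. □

## 4. A Lower Bound for Deterministic Hypotheses

If labels were random, with a bias that made the gradient at $r_0$ average to zero at every input, then by (1) every change to $r_0$ would hurt. Section 4.1 imitates such labels with a noiseless halfspace. Section 4.2 uses the imitation to find a poor hypothesis with this property in any representation class. Section 4.3 shows that neutral mutations do not help to escape from it.

Throughout, $n$ is sufficiently large, $k$ is the largest even integer at most $n^{1/5}$, and $\delta=2^{-k/20}$. Constants $C$ depend only on $\ell$.

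### 4.1. Halfspaces That Imitate Label Noise

**Theorem 4.1:** *There is a random pair $(\sigma,\lambda)$, where $\sigma$ is a halfspace on $\{0,1\}^k$ and $\lambda$ is a distribution on $\{0,1\}^k$, such that for each fixed $\psi:\{0,1\}^k\to[-1,1]$,*
$$\mathbb E\,|\lambda(\sigma\psi)|\le k2^{-k/4}.$$

*Proof.* Let $M=2^{k/2}$ and $H=kM$. Draw $v\in\{0,\dots,M-1\}^k$ and $v_0\in\{0,\dots,H-1\}$ uniformly and independently. Put
$$\sigma(z)=\operatorname{sign}(v\cdot z-v_0+\tfrac12),\qquad e(z)=\mathbf 1\{v\cdot z=v_0\}-\mathbf 1\{v\cdot z=v_0-1\},$$
so that $e=|e|\sigma$. Let $\mathbb E_z$ denote the uniform average over $z$. The mean of $\mathbb E_z|e|$ is $2/H$.

Reweight the law of $(v,v_0)$ by $(H/2)\,\mathbb E_z|e|$, and let $\lambda$ be proportional to $|e|$. The quantity to be bounded then equals $(H/2)\,\mathbb E|\mathbb E_z e\psi|$, with the outer expectation under the original law.

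For fixed $z,z'$ and $u=v\cdot(z-z')$, averaging over $v_0$ gives
$$\mathbb E\,e(z)e(z')=\frac{2\mathbb P(u=0)-\mathbb P(u=1)-\mathbb P(u=-1)}{H}.$$
Suppose $z$ and $z'$ differ in at least two coordinates. Then the law of $u$ is a mixture of shifted triangular laws, whose consecutive probabilities differ by at most $M^{-2}$. The display is therefore at most $2/(HM^2)$ in absolute value. For the remaining pairs, a fraction $(k+1)/M^2$ of all pairs, it is at most $2/H$. Hence
$$\mathbb E(\mathbb E_ze\psi)^2\le\frac{2(k+2)}{HM^2}.$$
By Cauchy–Schwarz, the required quantity is at most $\sqrt{k(k+2)/(2M)}\le k2^{-k/4}$. □

Next we hide $\{0,1\}^k$ inside $X$. Fix $k+1$ disjoint blocks of $m=2\lfloor n/(4k+4)\rfloor$ coordinates, which together cover at most half of the coordinates. For $\xi\in X$, let $b_0(\xi),\dots,b_k(\xi)$ be the block sums. Let $\tau$ be the least even integer at least $\sqrt{2km}$. For $z\in\{0,1\}^k$, define
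$$X_z=\{\xi:\ b_0(\xi)=\tau,\ \ b_j(\xi)=2z_j\ \text{ for }1\le j\le k\}.$$
Let $\Gamma(\xi)_i=\omega_i\xi_{\pi(i)}$, with independent uniform signs $\omega_i$ and an independent uniform permutation $\pi$. Let $U_z$ be the uniform distribution on $\Gamma(X_z)$.

**Theorem 4.2:** *For each fixed $\phi:X\to[0,1]$, with probability at least $1-2^{-k}$,*
$$|U_z(\phi)-U(\phi)|\le\tfrac12U(\phi)+2^{-k}\quad\text{for all }z.$$

*Proof.* Replacing $\phi$ by $(\phi+2^{-k})/2$, it suffices to show that $|U_z(\phi)-\alpha|\le\alpha/2$ when $\alpha=U(\phi)\ge2^{-k-1}$. Fix $z$, and let $a(S)$ be the mean of $\prod_{i\in S}\xi_i$ over $X_z$. Fourier expansion gives
$$U_z(\phi)-\alpha=\sum_{S\ne\emptyset}\hat\phi(S)\,a(\pi(S))\prod_{i\in S}\omega_i=P_{\rm low}+P_{\rm high},$$
where $P_{\rm low}$ contains the terms with $|S|\le4k$.

*Low degrees.* In a block with sum $b$, let $a_j$ be the mean of a product of $j$ distinct coordinates. Multiplying that product by the block sum gives
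$$b\,a_j=j\,a_{j-1}+(m-j)\,a_{j+1}.$$
Put $\rho=n^{-1/4}$. Since $m\sim n^{4/5}/2$ and $\tau\sim n^{1/2}$, we have $\tau\rho+4k\le(m-4k)\rho^2$. Induction then gives $|a_j|\le\rho^j$ for $j\le4k$. The blocks are independent and the remaining coordinates are uniform, so $|a(S)|\le\rho^{|S|}$ whenever $|S|\le4k$.

The hypercontractive inequalities (O'Donnell, 2014, Chapter 9) state that for $q\ge2$ and any $\psi:X\to\mathbb R$,
$$\|\psi\|_q^2\le\sum_S(q-1)^{|S|}\hat\psi(S)^2,\qquad\sum_S(q-1)^{-|S|}\hat\psi(S)^2\le\|\psi\|_{q/(q-1)}^2 .$$
Take $q=3k$, so that $q\rho\to0$. For fixed $\pi$, apply the first inequality to $P_{\rm low}$ as a function of $\omega$, and the second to $\phi$:
$$\|P_{\rm low}\|_q\le q\rho\,\|\phi\|_{q/(q-1)}\le q\rho\,\alpha^{1-1/q}\le2q\rho\,\alpha\le\alpha/8 .$$
By Markov's inequality, $\mathbb P(|P_{\rm low}|>\alpha/4)\le2^{-3k}$.

*High degrees.* A sum of $m$ uniform signs takes an attainable value $b$ with probability at least $e^{-b^2/m}/(m+1)$. Hence $U(X_z)\ge n^{-2k}$, and Parseval's identity gives $\sum_Sa(S)^2=1/U(X_z)\le n^{2k}$. Also $a(S)=0$ when $|S|>n/2$, because such a set contains a coordinate outside the blocks. Since $\pi(S)$ is uniform among sets of its size and $\sum_S\hat\phi(S)^2\le1$,
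$$\mathbb E P_{\rm high}^2\le n^{2k}\Big/\binom n{4k}\le n^{-k}.$$
By Chebyshev's inequality, $\mathbb P(|P_{\rm high}|>\alpha/4)\le2^{-3k}$. A union bound over $z$ finishes the proof. □

For a prediction $u\in[-1,1]$, define
$$\bar y(u)=\frac{\ell'(-u)-\ell'(u)}{\ell'(-u)+\ell'(u)}\in[-1,1].$$
For quadratic loss, $\bar y(u)=u$. Given a hypothesis $r_0$ and a function $F(x,y)$, let
$$\overline F(x)=\sum_{y=\pm1}\frac{1+y\,\bar y(r_0(x))}{2}\,F(x,y).$$
This is the average of $F$ over a random label with mean $\bar y(r_0(x))$. That mean is chosen so that
$$\overline{\Lambda_{r_0}}\equiv0.\tag{4}$$

**Theorem 4.3:** *Let $r_0:X\to[-1,1]$, and let $T\subseteq X$ satisfy $U(T)\ge\delta$. There is a random pair $(f,\nu)$, where $f$ is a halfspace with $U(f=-1)\le\delta$ and $\nu$ is a nonnegative measure on $T$, with the following property. For each fixed $F:X\times\{\pm1\}\to[-1,1]$ with $\overline F\ge0$, with probability at least $1-2\delta^2$,*
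$$\tfrac12U(\overline F\mid T)-2\delta\ \le\ \sum_x\nu(x)F(x,f(x))\ \le\ \tfrac32U(\overline F\mid T)+2\delta.\tag{5}$$

*Proof.* Draw $\Gamma$ and $(\sigma,\lambda)$ independently. With $\xi=\Gamma^{-1}(x)$ and a large integer $N$, put
$$f(x)=\operatorname{sign}\Big(N\big(\tau-b_0(\xi)\big)+\tfrac12\sum_{j=1}^kv_jb_j(\xi)-v_0+\tfrac12\Big).$$
This halfspace equals $\sigma(z)$ on $\Gamma(X_z)$. It equals $+1$ when $b_0(\xi)<\tau$, so Hoeffding's inequality gives $U(f=-1)\le e^{-\tau^2/(2m)}\le e^{-k}\le\delta$. Define
$$\mu=\sum_z\lambda(z)U_z,\qquad\nu(x)=\frac{\mathbf 1_T(x)\,\big(1+f(x)\bar y(r_0(x))\big)}{U(T)}\,\mu(x).$$
Write
$$\mathbf 1_T(x)\big(1+y\bar y(r_0(x))\big)F(x,y)=\phi_0(x)+y\phi_1(x).$$
Then $\phi_0=\mathbf 1_T\overline F\in[0,1]$ and $|\phi_1|\le1$, and neither function is random. The sum in (5) equals $\big(\mu(\phi_0)+\mu(f\phi_1)\big)/U(T)$.

By Theorem 4.2, $|\mu(\phi_0)-U(\phi_0)|\le U(\phi_0)/2+\delta^2$, except with probability $\delta^2$. Next, condition on $\Gamma$ and apply Theorem 4.1 to $\psi(z)=U_z(\phi_1)$. This gives $\mathbb E|\mu(f\phi_1)|\le k2^{-k/4}\le\delta^4$, so $|\mu(f\phi_1)|\le\delta^2$, except with probability $\delta^2$. Dividing by $U(T)\ge\delta$ yields (5). □

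### 4.2. A Trap in Every Representation Class

An algorithm could try to evade Theorem 4.3 by using only hypotheses close to $\pm1$, for which the imitated noise causes little loss. The second case of the next proof handles this. It starts from a hypothesis that $R$ cannot improve without changing signs, and uses the imitated noise to make sign changes costly.

**Theorem 4.4:** *Let $R$ be a class of deterministic hypotheses containing some $r_-$ with $U(\ell(-r_-))\le\ell_0/8$. There are $r_0\in R$, a set $T\subseteq X$ and a random pair $(f,D)$, with $f$ a halfspace, such that the following holds. Write $\Delta(r)=U(|r-r_0|^\kappa\mid T)$. For each fixed $r\in R$, with probability at least $1-6\delta^2$:*

*T1. $\mathcal L(r_0)\ge c_1$, where $c_1>0$ depends only on $\ell$.*

*T2. $\mathcal L(r)-\mathcal L(r_0)\ge(c/12)\Delta(r)-C\delta$.*

*T3. $|\mathcal L(r)-\mathcal L(r_0)|\le C(\Delta(r)+\delta)^{1/\kappa}$.*

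*Proof.* Once $r_0$ and $T$ are chosen, we apply Theorem 4.3 to the three functions
$$F_1=\ell(yr)-\ell(yr_0),\qquad F_2=2^{-\kappa}|r-r_0|^\kappa,\qquad F_3=1.$$
By (1) and (4), $\overline{F_1}\ge c|r-r_0|^\kappa\ge0$. So with probability at least $1-6\delta^2$,
$$\begin{gathered}\nu\big(\ell(fr)-\ell(fr_0)\big)\ge\tfrac c2\Delta(r)-2\delta,\\ \nu(|r-r_0|^\kappa)\le C(\Delta(r)+\delta),\qquad\tfrac13\le\nu(X)\le2 .\end{gathered}\tag{6}$$
We work on this event. If $\nu(X)=0$, the distribution $D$ may be defined arbitrarily.

*Case 1: some $r_0\in R$ has $U(|r_0|<1/2)\ge\delta$.* Take $T=\{|r_0|<1/2\}$ and $D=\nu/\nu(X)$. Then $\mathcal L(r_0)\ge\ell(1/2)$, which is T1. Statement T2 follows from (6). So does T3, using $|\ell'|\le2B$ and Jensen's inequality.

*Case 2: every $r\in R$ has $U(|r|<1/2)<\delta$.* Take $T=X$, and define
$$\Psi(u)=\ell(u)\ \text{ for }u\le0,\qquad\Psi(u)=4\ \text{ for }u>0 .$$
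Let $r_0$ minimize $U(\Psi(r))$ over $R$ to within $\delta$. Markov's inequality gives $U(r_->0)\le1/8$, so $U(\Psi(r_-))\le3/2$. Hence $U(\Psi(r_0))\le2$ and $U(r_0>0)\le1/2$. The set $G=\{r_0\le-1/2\}$ therefore has $U(G)\ge1/2-\delta$.

At every point with $|r_0|\ge1/2$,
$$\Psi(r)-\Psi(r_0)\le\mathbf 1_G\cdot\big(\ell(r)-\ell(r_0)\big)+2^{\kappa+2}|r-r_0|^\kappa .$$
Indeed, if $r_0\ge1/2$ the left side is nonpositive. On $G$ with $r\le0$, it equals the first term on the right. On $G$ with $r>0$, the last term is at least $4$.

The remaining points have measure below $\delta$, and there the left side is at most $4$. Integrating and using the choice of $r_0$ gives
$$U\big(\mathbf 1_G\cdot(\ell(r)-\ell(r_0))\big)\ge-2^{\kappa+2}\Delta(r)-5\delta.\tag{7}$$

Put $a_0=c\,2^{-\kappa-4}$. Taking $u=1$ and $v=-1$ in (L3) shows that $a_0\le1$. Let $D$ be the normalization of $\nu+a_0\mathbf 1_GU$, whose mass lies in $[1/3,3]$.

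Recall that $f=+1$ outside a set of $U$-measure at most $\delta$. By (6) and (7), the excess loss of $r$ before normalization is at least $(c/4)\Delta(r)-C\delta$. This gives T2. Since $U(G\cap\{f=1\})\ge1/4$, we have $\mathcal L(r_0)\ge a_0\ell_0/12$, which is T1. Finally, $D(|r-r_0|^\kappa)\le C(\Delta(r)+\delta)$ gives T3 as before. □

### 4.3. Neutral Mutations Do Not Escape

**Theorem 4.5:** *There are $\varepsilon_0,c_2>0$, depending only on $\ell$, such that for large $n$ and $\varepsilon\le\varepsilon_0$, every algorithm with deterministic hypotheses that monotonically evolves halfspaces over $\{\pm1\}^n$ has*
$$\max\{g,\,p,\,1/t\}\ge2^{c_2n^{1/5}}.$$
*No bound on representation size or running time is assumed.*

*Proof.* Let $\varepsilon_0=\min\{\ell_0/8,\,c_1/2\}$, and suppose that $g,p,1/t\le\delta^{-1/(4\kappa)}$. The algorithm succeeds on the constant target $-1$ under $U$, so Theorem 4.4 applies to its class $R$. Call $r$ *near* if $\Delta(r)\le\sqrt\delta$, and *far* otherwise.

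Define a *blind run* from $r_0$ as follows. Each generation draws a pool and a random order as usual. The first near mutant survives, or the parent if there is none.

The blind run is independent of $(f,D)$. By a union bound, with probability at least $1-6gp\delta^2=1-o(1)$, statements T1–T3 hold for all the mutants it draws. On this event:

- Every far mutant has loss strictly above $\mathcal L(r_0)$, by T2.
- Every near mutant has loss within $C\delta^{1/(2\kappa)}<\min\{t/6,\,c_1/2\}$ of $\mathcal L(r_0)$, by T3. In particular, its loss exceeds $\varepsilon$.

Couple the real run on $(f,D)$ to the blind run, using the same pools and orders as long as their parents agree. Assume the event above, and assume that the estimates are accurate. While the runs agree, the parent is near, so every near mutant is neutral.

If the real run selects a near mutant, it selects the first neutral one, which is then the first near one. If it keeps the parent because no mutant qualifies, the pool has no near mutant. In both cases the runs still agree. If it selects a far mutant, monotonicity fails.

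Thus either monotonicity fails, or the runs agree throughout and $\mathcal L(r_g)>\varepsilon$. Averaged over $(f,D)$, the success probability is at most $\varepsilon/2+o(1)<1-\varepsilon$. The same bound holds for some fixed $(f,D)$, a contradiction. □

## 5. Monotone Evolution with Randomized Hypotheses

In the trap above, a hypothesis cannot learn about $D$ without first getting worse. Randomization removes this obstacle. We let the hypothesis carry a description of the inputs on which it incurs loss, and arrange that a better description lowers the loss. For the computational claims, $\ell_0$ and $\varepsilon$ are rational.

### 5.1. Output Noise as a Score

It is enough to propose improving mutations with noticeable probability.

**Theorem 5.1:** *Suppose a mutator has the following property for all $f\in\mathcal C$, all $D$ and all $r\in R$ with $\mathcal L(r)>\varepsilon$: with probability at least $\theta$, it returns a hypothesis of loss at most $\mathcal L(r)-\theta$. Then $\mathcal C$ is strictly monotonically evolvable with $g,p,1/t$ polynomial in $1/\theta$ and $1/\varepsilon$.*

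*Proof.* Set $t=\theta/2$ and $g=\lceil3/t\rceil$. Call the given mutator with probability $\gamma=\varepsilon/(4g)$, and otherwise copy the parent. Let $p=\lceil\log(1/\gamma)/(\gamma\theta)\rceil$.

With probability at least $1-\varepsilon$, three things hold throughout the run. All estimates are accurate. Every ordered pool begins with a copy of the parent. Every parent of loss above $\varepsilon$ has a mutant that gains at least $2t$.

A mutant that gains $2t$ is beneficial, and every beneficial mutant gains at least $t/3$. If no mutant is beneficial, the copy of the parent survives. As losses lie in $[0,1]$, the claim follows. □

Fix $\eta\le\varepsilon/2$. For a predictor $h:X\to[-1,1]$ and a *score* $s:X\to[0,1]$, define the randomized hypothesis
$$r_{h,s}(x)=\begin{cases}\text{a uniform sign}&\text{with probability }2\ell_0\eta\,s(x),\\0&\text{with probability }\eta\,(1-s(x)),\\h(x)&\text{with probability }q(x),\end{cases}$$
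where $q=1-\eta+\eta(1-2\ell_0)s\in[1-\eta,1]$. A uniform sign has expected loss $1/2$, so
$$\mathcal L(r_{h,s})=\eta\ell_0+D\big(q\,\ell(fh)\big).\tag{8}$$

Suppose this loss is at least $3\varepsilon/4$. Then $Z=D(\ell(fh))\ge\varepsilon/2$. Let $Q=\ell(fh)D/Z$ be the loss-weighted input distribution, and abbreviate $\Lambda_h(x,f(x))$ to $\Lambda$. By (8) and (2), two kinds of mutation can help:

**M1.** Replacing $s$ by $s'$ lowers the loss by $\eta(1-2\ell_0)\,Z\,Q(s-s')$.

**M2.** If $|\phi|\le1$ and $|D(q\Lambda\phi)|\ge\zeta$, then replacing $h$ by one of $\operatorname{clip}(h\pm\zeta\phi/B)$ lowers the loss by at least $\zeta^2/(2B)$.

Below we show that one of these gains some inverse polynomial $\theta\le\varepsilon$. To obtain finite representations, round the three output probabilities to dyadic rationals with total error at most $\theta/4$. A rounded hypothesis of loss above $\varepsilon$ then has unrounded loss at least $3\varepsilon/4$, and the gain after rounding is at least $\theta/2$. We may therefore ignore rounding.

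### 5.2. An Algorithm for Halfspaces

Append a constant coordinate, so that $x\in\{\pm1\}^d$ with $d=n+1$. Every halfspace has a weight vector $w$ with
$$f(x)\,w\cdot x\ge1\ \text{ for all inputs }x,\qquad\|w\|^2\le d^{d+1}.$$
To see this, take a vertex of the polyhedron defined by the linear inequalities, and apply Cramer's rule and Hadamard's bound.

Put $W=24d^{d+2}$, $K=\lceil\log W\rceil$ and $\eta=\varepsilon/2$. For an invertible rational matrix $A$, let $P=AA^\top$ and define
$$J(A)=\frac{\operatorname{tr}P}{W}-\frac{\log\det P}{2d},\qquad S_A(x)=\log(1+\|Ax\|^2)+J(A),$$
$$s_A(x)=\min\Big\{1,\ \frac{S_A(x)+K}{5K}\Big\},\qquad\phi_A(x)=\frac{Ax}{1+\|Ax\|_1}.$$
Applying $\log u\le K+u/W$ to the eigenvalues of $P$ gives
$$J(A)\ge\frac{\operatorname{tr}P}{2W}-\frac K2,\tag{9}$$
so $s_A\in[0,1]$.

A representation is any pair $(h,A)$ with $h$ a rational-valued circuit. It computes the hypothesis $r_{h,s_A}$. Let $E_{ij}$ denote the matrix units.

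---

**Algorithm 1**: Halfspace Mutator

**Input**: $(h,A)$. **Constants**: $\alpha=1/(40d^2K)$ and $\zeta=\varepsilon/(64d^2)$.

**Output**: a uniformly random member of the following list.

- *Reset*: $(h,\ I)$.
- *Rescale*: $(h,\ (I\pm\alpha E_{ij})A)$, for $1\le i,j\le d$.
- *Patch*: $(\operatorname{clip}(h\pm\zeta\phi_{A,i}/B),\ A)$, for $1\le i\le d$.

---

**Theorem 5.2:** *With randomized hypotheses, halfspaces over $\{\pm1\}^n$ are strictly monotonically evolvable with $g,p,1/t$ polynomial in $n$ and $1/\varepsilon$. Mutation and evaluation take time polynomial in $n$, $1/\varepsilon$ and the size of the initial representation.*

*Proof.* Suppose the loss of $(h,A)$ is at least $3\varepsilon/4$. We show that some listed mutation has inverse-polynomial gain.

*Reset.* We have $S_I=\log(1+d)+d/W\le K-1$. If $J(A)\ge K$, then $S_A\ge K$, so $s_A-s_I\ge1/(5K)$ everywhere and (M1) applies.

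Assume from now on that $J(A)<K$. By (9), $\operatorname{tr}P<3KW$. Hence $1+\|Ax\|^2\le1+3dKW\le W^3$ and $S_A\le4K$, so that $s_A=(S_A+K)/(5K)$.

*Rescale.* Put $\tilde x=Ax/\sqrt{1+\|Ax\|^2}$ and
$$V=Q(\tilde x\tilde x^\top)+\frac PW-\frac I{2d}.$$
For $E=\pm E_{ij}$, the function $u\mapsto Q(S_{(I+uE)A})$ has derivative $\pm2V_{ij}$ at zero. On $[0,1/2]$, the second derivatives of its logarithmic, trace and determinant terms are at most $8$, $6K$ and $2$, respectively. Their sum is at most $10K$.

If some $|V_{ij}|\ge1/(8d^2)$, it follows that one rescaling $A'$ satisfies
$$Q(S_{A'}-S_A)\le-\frac{\alpha}{4d^2}+5K\alpha^2=-\frac{\alpha}{8d^2}.$$
Truncation can only lower $s_{A'}$. So $Q(s_A-s_{A'})\ge\alpha/(40d^2K)$, and (M1) applies.

*Patch.* In the remaining case, $\|V\|_{\rm op}\le1/(8d)$. Taking the trace of $V$ gives $Q(\|\tilde x\|^2)\le5/8$. Hence some input $x_0$ has $\|Ax_0\|^2\le3$.

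Let $v=A^{-\top}w$, so that $v\cdot Ax=w\cdot x$. Since $|v\cdot Ax_0|\ge1$, we have $\|v\|^2\ge1/3$. The unit vector $\hat v=v/\|v\|$ therefore satisfies
$$\hat v^\top P\hat v=\frac{\|w\|^2}{\|v\|^2}\le3d^{d+1}=\frac W{8d}.$$
Evaluating $V$ at $\hat v$ gives
$$Q\big((\hat v\cdot\tilde x)^2\big)\ge\frac1{2d}-\frac1{8d}-\frac1{8d}=\frac1{4d}.$$

At every input, $\hat v\cdot\tilde x$ has the sign of $f(x)$ and absolute value at most one. Also $1+\|Ax\|_1\le\sqrt{(d+1)(1+\|Ax\|^2)}$. Thus
$$f(x)\,\hat v\cdot\phi_A(x)\ge\frac{(\hat v\cdot\tilde x)^2}{\sqrt{d+1}}.$$
Combining this with (3) and $q\ge1/2$ yields
$$D\big(q\Lambda\,(\hat v\cdot\phi_A)\big)\ge\frac{Z}{16d\sqrt{d+1}}.$$
Since $\|\hat v\|_1\le\sqrt d$, some coordinate satisfies $|D(q\Lambda\phi_{A,i})|\ge Z/(32d^2)\ge\zeta$. So (M2) applies.

The list has $O(d^2)$ members, and Theorem 5.1 gives the resource bounds. Each generation adds polynomially many bits to $A$ or appends one patch to $h$, which gives the time bound. □

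### 5.3. General Statistical Query Classes

An SQ learner asks for the means of functions $\chi(x,f(x))\in[-1,1]$ and receives answers accurate to a tolerance $\tau_0$. We call $\mathcal C$ *SQ-learnable* if some polynomial-time learner with inverse-polynomial $\tau_0$ outputs, with probability at least $1/2$, a Boolean hypothesis of error at most $1/4$. This must hold for every target in $\mathcal C$, every distribution and every valid oracle.

**Theorem 5.3:** *Under quadratic loss and with randomized hypotheses, every SQ-learnable class over $\{\pm1\}^n$ is strictly monotonically evolvable. The parameters $g,p,1/t$, the growth of the representations and their evaluation time are polynomial. The mutator may take exponential time.*

*Proof.* Take an inverse-polynomial rational $\eta\le\min\{\varepsilon/2,\ \tau_0/20\}$, where we may assume $\tau_0\le1$. A representation is a pair $(h,\pi)$ of circuits with $\pi\ge\eta^22^{-n}$ and $\sum_x\pi(x)\le1$. Its score is
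$$s_\pi=\frac{-\log\pi}{n+2\log(1/\eta)}\in[0,1].$$
Let $\bar\pi$ be the normalization of $\pi$. For $|\phi|\le1$, let $a(\phi)\le1$ be $\bar\pi(\phi)$ rounded upward, by at most $\eta$, to a number with $O(\log(1/\eta))$ bits.

The mutator runs the learner within its time bound. It writes each query as $\chi(x,y)=\phi_0(x)+y\phi_1(x)$ and answers $a(\phi_0)$. Let $\Phi$ consist of $h$, the learner's output $\hat f$ if there is one, and the functions $\phi_1$ and $h\phi_0$ for all queries. With $\zeta=\varepsilon\eta/8$, the mutator chooses uniformly among:

- the patches $\operatorname{clip}(h\pm\zeta\phi/B)$ for $\phi\in\Phi$;
- the updates $\pi'=(1-\eta^2)\,\pi\cdot\big(1+\eta(\phi-a(\phi))\big)+\eta^22^{-n}$, for $\phi=\pm\phi_0$ and each query.

Since $a(\phi)\ge\bar\pi(\phi)$, the updates preserve both constraints on $\pi$. Each mutation adds a circuit of polynomial size.

Suppose the loss is at least $3\varepsilon/4$. Let $Q'$ be the normalization of $q|\Lambda|D$. By (3), that measure has mass at least $Z/4\ge\varepsilon/8$. An inverse-polynomial gain is available in either of two situations:

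(a) Some $\phi\in\Phi$ has $|Q'(f\phi)|\ge\eta$. Then (M2) applies.

(b) Some query has $|Q(\phi_0)-\bar\pi(\phi_0)|>10\eta$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, one of its two updates satisfies
$$Q(\log\pi'-\log\pi)\ge9\eta^2-4\eta^2-2\eta^2=3\eta^2 .$$
Then (M1) applies.

Suppose neither situation occurs. For quadratic loss, $|\Lambda|=(1-fh)/2$, so the normalization $Q''$ of $qQ$ is also the normalization of $(1-fh)Q'$. Since $q\in[1-\eta,1]$, we have $|Q''(\phi_0)-Q(\phi_0)|\le2\eta$. Since (a) fails,
$$Q''(\phi_0)=\frac{Q'(\phi_0)-Q'(fh\phi_0)}{1-Q'(fh)}$$
is within $4\eta$ of $Q'(\phi_0)$, and $|Q'(f\phi_1)|<\eta$. Since (b) fails, $a(\phi_0)$ is within $11\eta$ of $Q(\phi_0)$. Every answer is thus within $18\eta\le\tau_0$ of the true mean of its query under $(Q',f)$.

Consider the valid oracle for $(Q',f)$ that gives the mutator's answer when it is within tolerance, and the true mean otherwise. With probability at least $1/2$ over its coins, the learner using this oracle outputs $\hat f$ with $Q'(f\hat f)\ge1/2$. Fix such coins. If neither (a) nor (b) occurred, the mutator's simulation would coincide with this run, and $\hat f$ would witness (a), a contradiction.

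An improving mutation is therefore proposed with inverse-polynomial probability, and Theorem 5.1 completes the proof. □

## 6. Future Work

The mutator in Theorem 5.3 computes sums over the whole cube, and we have not shown that it can be made efficient. Theorem 5.2 avoids these sums for halfspaces by describing the distribution with a matrix, and other classes may admit similarly small descriptions. Another direction is to characterize the classes that evolve monotonically with deterministic hypotheses. Decision lists are a natural first case, since the targets in Theorem 4.3 use general linear thresholds. We have also made no attempt to optimize the exponent $1/5$.

## 7. Conclusions

This paper determined when halfspaces without a margin can evolve monotonically on all distributions under accurate selection. With deterministic hypotheses they cannot: every representation class able to fit the targets contains a starting point from which polynomially bounded evolution must first lose fitness. With randomized hypotheses they can, in polynomial time and with a gain in every generation until the target accuracy is reached. Both results come from judging a mutation as one would judge a new feature, by its correlation with the loss gradient of the current predictor.
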